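\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hz}{\mathcal{H}_0}
\newcommand{\FDP}{\mathrm{FDP}}

\title{Online multi-layer FDR control under shared-group dependence when tests are chosen from earlier decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a combinatorial screen, such as one pairing siRNAs with nanocapsules, tests that share a component are dependent, and the next combination is picked in the light of earlier results. A selected null p-value then need not be valid, even marginally. We assume only that each null p-value in a fixed library is valid given the p-values with which it shares no group, and that tests are chosen from past decisions without access to past p-values. We give a deterministic procedure that discounts each level by, essentially, the forecast probability of the earlier decisions on the same components. In every layer it controls the modified false discovery rate (mFDR) at stopping times and the false discovery rate (FDR) at each discovery. After a logarithmic adjustment of the level, it controls the FDR uniformly in time. When groups are reused a bounded number of times and levels stay below an explicit ceiling, tests that share no group with a discovery lose an arbitrarily small fraction of their level. On a family of two-stage screens with a bounded number of first-stage hits per group, no valid procedure improves on the discount by more than a constant factor. A randomized variant produces tests that are exactly valid conditionally on all earlier decisions.
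\end{abstract}

\section{Introduction}

A screen for RNA nanocapsules builds many candidates from a smaller stock of components. Each candidate pairs an siRNA with a capsule, and conclusions are wanted about the pairs, the siRNAs and the capsules. Wang and Dai \cite{WD} formulated this as an online multi-layer testing problem and extended $\alpha$-investing, LOND and LORD to it. Their guarantees require each null test to keep its level conditionally on the past. They leave open how to obtain such tests when the measurements are correlated.

The layers are themselves a source of correlation, because one batch of an siRNA, or one control measurement for a capsule, enters many experiments. The screen is also adaptive, because components that did well are tried again with new partners. Together these two features make the screen pursue lucky batches. The same happens on experimentation platforms that recombine winning variants, and in genetic interaction screens that reuse reagents.

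Formally, every hypothesis $x$ in a library has a p-value $p_x$ and belongs to one group in each of $M$ layers. A null $p_x$ is valid given the p-values that share no group with $x$, and nothing else is known about the dependence. At time $t$ the experimenter selects $x_t$ using the decisions $\delta_1,\dots,\delta_{t-1}$. Although each fixed null $p_x$ is valid, $p_{x_t}$ may be far from valid. We ask whether the FDR can still be controlled in every layer, and at what price.

Online error control began with Foster and Stine \cite{FS} and was developed in \cite{JM,RYWJ}. Time-uniform bounds are due to Katsevich and Ramdas \cite{KR} and Xu and Ramdas \cite{XR22}. The main results of these papers use independence or conditional validity. Procedures for arbitrary dependence \cite{JM,XR24,XFR} still need the statistic observed at time $t$ to be marginally valid, which selection destroys. Zrnic, Ramdas and Jordan \cite{ZRJ} allow dependence within fixed time lags; see also Fisher \cite{Fisher}. In their model, returning to an old component makes all intervening tests count as dependent. Offline, the p-filter \cite{BR} controls several layers under positive dependence. Nguyen and Fithian \cite{NF} control the FDR of a fixed family under a dependency graph by masking the neighbours of each hypothesis. Our dependence assumption is of their type.

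Selection from earlier answers is the subject of adaptive data analysis. Description-length and max-information bounds \cite{Dwork,RRST} correct a p-value for the information in the entire transcript, so the correction grows with every discovery in the screen. Kaplan, Mansour and Stemmer \cite{KMS} and Feldman and Zrnic \cite{FZ} charge only the records that contribute to an answer, but they add noise to queries of bounded sensitivity. Here a p-value may depend on a component in any way, and our main procedure adds no noise. Our contributions are as follows.

\begin{itemize}
\item We give a discounted multi-layer $\alpha$-investing procedure. Under the dependence above and any design based on decisions, it has finite-sample mFDR, FDR and time-uniform guarantees in every layer (Theorem~\ref{thm:control}). The proof rests on a new supermartingale for the number of false discoveries (Lemma~\ref{lem:main}).
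\item We show that multi-layer LOND and LORD fit inside this procedure. With bounded reuse and small levels, tests that share no group with a discovery keep a fraction $1-\varepsilon$ of their level (Theorem~\ref{thm:cost}).
\item We show that the discount is optimal up to a constant, among all procedures, on two-stage screens. The first-stage hits in a group may have any law, provided their number is bounded (Theorem~\ref{thm:opt}).
\item We construct randomized tests with the conditional validity required in \cite{WD} (Theorem~\ref{thm:cond}). We also describe what changes when the design sees p-values, or only occasional counts (Theorem~\ref{thm:other}).
\end{itemize}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:theory} states the results and Section~\ref{sec:ex} works through three examples. Proofs are in Appendix~A.

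\section{Model Framework}\label{sec:model}

Let $\mathcal X$ be a countable library of hypotheses, with p-values $(p_x)_{x\in\mathcal X}$ and a fixed set $\Hz$ of true nulls. Layers $1,\dots,M$ are partitions of $\mathcal X$, and groups in different layers are treated as different objects. Write $\G(x)$ for the set of the $M$ groups containing $x$. We call $x$ and $y$ \emph{neighbours}, written $x\sim y$, if $\G(x)\cap\G(y)\ne\emptyset$. Layer $0$ is the partition into individual hypotheses.

At time $t$ a \emph{design} selects an untested hypothesis $x_t$, and the procedure either rejects it ($\delta_t=1$) or accepts it ($\delta_t=0$). If testing stops, all processes keep their last values. Following \cite{WD}, we distinguish three kinds of history on which the design might be based:
\begin{enumerate}
\item all earlier p-values and decisions;
\item the earlier decisions;
\item counts of discoveries.
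\end{enumerate}
Our main results concern the second.

A group is \emph{discovered} once one of its members has been rejected. For $m=0,\dots,M$, let $R^m(t)$ be the number of groups of layer $m$ discovered by time $t$. Let $V^m(t)$ be the number of these whose members tested by time $t$ are all null. Put
\[
\FDP^m(t)=\frac{V^m(t)}{R^m(t)\vee1},\qquad
\mathrm{FDR}^m(t)=\E\,\FDP^m(t),\qquad
\mathrm{mFDR}^m(t)=\frac{\E V^m(t)}{1+\E R^m(t)}.
\]
Let $I^m_t=1$ if the group of $x_t$ in layer $m$ is undiscovered before test $t$, and $I^m_t=0$ otherwise. In the first case we say that the test is \emph{pending} in layer $m$. Thus $I_t^0=1$ and $R^m(t)=\sum_{s\le t}I^m_s\delta_s$.

\section{Algorithms}\label{sec:alg}

\subsection{Discounted multi-layer $\alpha$-investing}

Fix a target $\alpha\in(0,1)$ and two parameters $\mu\in(0,1]$ and $\gamma\in(0,1/(2M))$. Set
\[
\theta=\log(1+\mu),\qquad z=\frac{\gamma}{1-\gamma},\qquad \lambda=\mu z^{-M}.
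\]
Before test $t$, the user announces a \emph{level} $a_t\in[0,1\wedge\lambda^{-1}]$ and a \emph{forecast} $b_t\in[0,1]$ of the chance of rejection. Error control does not require the forecast to be correct. After the test, it receives the score
\begin{equation}\label{eq:score}
\omega_t=(1-\lambda a_t)f_t,\qquad
f_t=\begin{cases}1-b_t,&\delta_t=0,\\ b_t/(1+\mu),&\delta_t=1.\end{cases}
\end{equation}
Each test is discounted by the scores of its earlier neighbours:
\begin{equation}\label{eq:rule}
\delta_t=\ind\{p_{x_t}\le a_t\ell_t\},\qquad \ell_t=\prod_{s<t:\;x_s\sim x_t}\omega_s .
\end{equation}
Apart from the factors $1-\lambda a_s$ and $1+\mu$, the discount $\ell_t$ is the probability that the forecasts gave to what has happened on the components of $x_t$.

Each layer keeps a wealth $W^m$ and earns $\alpha$ for each of its discoveries. Depending on the decision, it pays
\begin{equation}\label{eq:cost}
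\phi^m_t(1)=-\frac{\log(1-\gamma)}{\theta}\sum_{j=1}^M I^j_t,\qquad
\phi^m_t(0)=-\frac{\log(1-\mu I^m_ta_t)+\log(1-M\gamma b_t)}{\theta}.
\end{equation}
When $M\gamma\ll\mu\ll1$, this is close to the usual payment $I^m_ta_t$ for an acceptance, plus small fees for discoveries and for forecasts that fail.

\begin{algorithm}[ht]
\caption{Discounted multi-layer $\alpha$-investing}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $W^m(0)=\alpha$ for $m=0,\dots,M$.
\FOR{$t=1,2,\dots$}
\STATE Choose $x_t$, $a_t$ and $b_t$ from the earlier decisions.
\STATE Stop if $\max\{\phi^m_t(0),\phi^m_t(1)\}>W^m(t-1)$ for some $m$.
\STATE Compute $\delta_t$ from \eqref{eq:rule} and $\omega_t$ from \eqref{eq:score}.
\STATE Set $W^m(t)=W^m(t-1)-\phi^m_t(\delta_t)+\alpha I^m_t\delta_t$ for $m=0,\dots,M$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Discounted multi-layer LOND and LORD}\label{sec:lord}

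Fix $\varepsilon\in(0,1)$ and an integer $k\ge1$. Retire a group, so that none of its members is tested again, once it contains $k$ rejections. Take
\begin{equation}\label{eq:tuning}
\mu=\varepsilon,\qquad \gamma=\frac{\varepsilon^2\alpha}{24Mk},\qquad b_t=a_t,
\end{equation}
and any levels $a_t\le\gamma^M$ that obey the ordinary budget
\begin{equation}\label{eq:budget}
\sum_{s\le t}I^m_sa_s\le(1-\varepsilon)\alpha\,\{1+R^m(t-1)\}\qquad\text{for all $t$ and $m=0,\dots,M$.}
\end{equation}
Such levels are allowed in Algorithm~\ref{alg:main} because $\lambda\le\gamma^{-M}$.

For example, let $\beta_j\ge0$ with $\sum_j\beta_j=(1-\varepsilon)\alpha$. Multi-layer LOND uses $\alpha^m_t=\beta_t\{1+R^m(t-1)\}$. Multi-layer LORD uses $\alpha^m_t=\beta_j$ at the $j$th pending test after the latest discovery in layer $m$, or after time $0$ if there is none \cite{WD}. In both cases $a_t=\gamma^M\wedge\min\{\alpha^m_t:I^m_t=1\}$ satisfies \eqref{eq:budget}.

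\subsection{Conditionally valid tests}

Our second algorithm keeps no wealth. It converts the library into tests that any procedure based on conditional validity can use. It does so by turning some groups into decoys, without telling the design which ones. Discarding answers at random is also used in private selection \cite{CLNSS}.

\begin{algorithm}[ht]
\caption{Testing with decoy groups}\label{alg:decoy}
\begin{algorithmic}[1]
\STATE Fix $\gamma\in(0,1/2]$ and $z=\gamma/(1-\gamma)$. Secretly and independently make each group of layers $1,\dots,M$ a decoy with probability $\gamma$.
\FOR{$t=1,2,\dots$}
\STATE Choose $x_t$ and $0\le b_t\le a_t\le1$ from the earlier decisions.
\IF{$\G(x_t)$ contains a decoy}
\STATE Reject with probability $b_t$, using a fresh coin.
\ELSE
\STATE Reject if $p_{x_t}\le(a_t-b_t)\,z^M\prod_{s<t:\,x_s\sim x_t}b_s^{\delta_s}(1-b_s)^{1-\delta_s}$.
\ENDIF
\ENDFOR
\end{algorithmic}
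\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

We make one assumption on the p-values and one on the design.

\begin{assumption}\label{as:dep}
For every $x\in\Hz$ and $u\in[0,1]$, almost surely $\PP\big(p_x\le u\mid (p_y)_{y\not\sim x}\big)\le u$.
\end{assumption}

\begin{assumption}\label{as:design}
The choice of $(x_t,a_t,b_t)$, or the choice to stop, is a function of $\delta_1,\dots,\delta_{t-1}$ and of a random seed. The seed is independent of the p-values, and of the decoys and coins in Algorithm~\ref{alg:decoy}.
\end{assumption}

Let $\mathcal F_t$ be generated by the seed and $\delta_1,\dots,\delta_t$. Stopping times refer to this filtration.

\medskip
\noindent\textbf{Remark:} Suppose each group $g$ has an effect $U_g$, each hypothesis has its own noise $\xi_x$, and all of these are independent. Suppose $p_x$ is an arbitrary function of $\xi_x$ and $(U_g)_{g\in\G(x)}$. Then Assumption~\ref{as:dep} asks only that null p-values be marginally valid. This covers crossed random effects and controls shared within a group, with correlations of any sign and strength.

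\medskip
The main guarantee places no restriction on the size of the library, the sizes of the groups or the length of the screen.

\begin{Theorem}\label{thm:control}
Under Assumptions~\ref{as:dep} and~\ref{as:design}, Algorithm~\ref{alg:main} satisfies the following in every layer $m=0,\dots,M$.
\begin{enumerate}
\item[(a)] $\E V^m(\tau)\le\alpha\{1+\E R^m(\tau)\}$ for every finite stopping time $\tau$.
\item[(b)] If $d_j$ is the time of the $j$th discovery in layer $m$, then $\E[\FDP^m(d_j)\ind\{d_j<\infty\}]\le\alpha$.
\item[(c)] For every $y>0$, $\ \PP\big(V^m(t)>\alpha\{1+R^m(t)\}+y\text{ for some }t\big)\le(1+\mu)^{-y}$.
\item[(d)] $\E\sup_t\FDP^m(t)\le\alpha\big\{3+\log\frac1{\alpha\theta}\big\}$.
\end{enumerate}
\end{Theorem}

Parts (a) and (b) are the kinds of guarantee given for multi-layer LORD in \cite{WD} under conditional validity. By (d), lowering $\alpha$ gives any prescribed FDR at all times, including times chosen after seeing the data. The proof rests on the following lemma.

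\begin{Lemma}\label{lem:main}
Suppose that Assumptions~\ref{as:dep} and~\ref{as:design} hold and that decisions follow \eqref{eq:rule}. Let $J_t\in\{0,1\}$ be $\mathcal F_{t-1}$-measurable, with $J_t=0$ unless $x_t\in\Hz$. Let $K(t)=\sum_{m=1}^MR^m(t)$. Then there is an $(\mathcal F_t)$-supermartingale $L_t$ with $L_0=1$ and
\[
L_t\ \ge\ (1-\gamma)^{K(t)}\prod_{s\le t:\,\delta_s=1}(1+\mu J_s)\prod_{s\le t:\,\delta_s=0}(1-\mu J_sa_s)(1-M\gamma b_s)\ >\ 0 .
\]
\end{Lemma}

\noindent\textbf{Remark:} Without the factors involving $\gamma$, the bound is essentially the exponential supermartingale used for conditionally valid tests \cite{KR}. The process $L_t$ depends on the unknown law and is never computed. It compares the real screen with an imaginary one in which a random set of groups has been switched off. Dropping the constraints that involve the neighbours of an event is the basic step in the proof of the Lov\'asz local lemma \cite{EL}. Averaging over the switched-off set is what makes that step work along an adaptive sequence, when a hypothesis may have infinitely many neighbours.

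\medskip
The next result shows that the protection costs little away from earlier discoveries.

\begin{Theorem}\label{thm:cost}
With the inputs of Section~\ref{sec:lord}, Algorithm~\ref{alg:main} never stops for lack of wealth. Moreover, with $A_t=\sum_{s<t:\,x_s\sim x_t}a_s$,
\[
\ell_t\ \ge\ (1-\gamma^{-M}A_t)\prod_{s<t:\;x_s\sim x_t,\ \delta_s=1}\frac{a_s}{1+\varepsilon}.
\]
In particular, suppose that each group is used in at most $D$ tests and that all levels are at most $\bar a=\varepsilon\gamma^M/(MD)$. Then every test without a previously rejected neighbour has threshold at least $(1-\varepsilon)a_t$. This covers all but at most $MD\,R^0(t)$ of the first $t$ tests.
\end{Theorem}

Near earlier discoveries the discount can be severe. To show that this cannot be avoided, we consider screens that first probe each component and then combine the promising ones.

\medskip
\noindent\textbf{The two-stage screen.} Let $\nu$ be any law on the subsets of $\{1,\dots,D\}$ with at most $r$ elements, such that $\nu(\emptyset)<1$. Let $c\in(0,1]$. Each of the layers $1,\dots,M$ has $n$ \emph{core groups}, and the core groups have independent states $U_g\sim\nu$.
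\begin{itemize}
\item A core group $g$ contains $D$ \emph{probes}, each of which is alone in its group in the other layers. Probe $i$ is a \emph{hit} if $i\in U_g$, and its p-value is then $0$.
\item For every choice of core groups $g_1,\dots,g_M$, one per layer, and of nonempty sets $\sigma_1,\dots,\sigma_M\subseteq\{1,\dots,D\}$, there are $|\sigma_1|+\dots+|\sigma_M|$ \emph{follow-ups} belonging to $g_1,\dots,g_M$. They are hits if $U_{g_m}=\sigma_m$ for all $m$, and their p-value is then $c\prod_m\nu(\sigma_m)$.
\item Every hypothesis that is not a hit has p-value $1$.
\end{itemize}
The design tests all probes, one core group after another. It then lists, in each layer, the core groups with a rejected probe. For each $j$ up to the length of the shortest list, it tests the follow-ups indexed by the $j$th groups of the lists and by their sets of rejected probes.

Think of the states as fixed, with the hits as the true signals. The p-values are then constants, and hence independent. Let $T$ be the number of probe hits and $S$ the number of rejected follow-up hits. Always $S\le T$, because each core group is combined at most once. By the law of large numbers, a procedure that rejects exactly the tested hits has $S/T\to1$ as $n\to\infty$. So $S/T$ measures power in the second stage. Probabilities in the conclusions below average over the states.

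\begin{Theorem}\label{thm:opt}
For every $n$, $D$, $r$ and $\nu$, the following hold in the two-stage screen.
\begin{enumerate}
\item[(a)] Let $c=1$. Consider any procedure, possibly randomized and using all observed p-values. Suppose that its $\mathrm{FDR}^0$ at the end of this design is at most $\alpha$ whenever Assumption~\ref{as:dep} holds. Then $\E[S/(T\vee1)]\le4\alpha$. If instead it controls $\mathrm{mFDR}^0$ at level $\alpha<1/2$, then $\E S\le2\alpha(1+\E T)/(1-2\alpha)$.
\item[(b)] Let $\varepsilon\in(0,1)$ and $c\le\frac1{30}\big(\frac{\alpha\varepsilon}{9M^2r^2}\big)^M$. Then Algorithm~\ref{alg:main}, with suitable parameters and levels and with probe forecasts computed from $\nu$, completes the design and rejects exactly the tested hits with probability at least $1-\varepsilon$.
\end{enumerate}
\end{Theorem}

\noindent\textbf{Remark:} The critical p-value is therefore $\prod_m\nu(\sigma_m)$, the probability of the neighbours' history, up to a factor that does not depend on $n$, $D$ or $\nu$. Suppose, for instance, that a group is active with probability $\rho$ and then has $r$ uniformly placed hits. The critical value is of order $\{\rho/\binom Dr\}^M$. Each layer contributes a selection factor $\rho$, as in Benjamini and Bogomolov \cite{BB}, and a further factor for the positions of the hits.

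\medskip
We next settle the construction question of \cite{WD} under Assumption~\ref{as:dep}, with the decisions as the history.

\begin{Theorem}\label{thm:cond}
Under Assumptions~\ref{as:dep} and~\ref{as:design}, Algorithm~\ref{alg:decoy} satisfies $\PP(\delta_t=1\mid\mathcal F_{t-1})\le a_t$ on the event $\{x_t\in\Hz\}$.
\end{Theorem}

Taking $a_t$ to be the smallest level among the pending layers gives the null condition in Assumption~1 of \cite{WD}. The price is the factor $z^M$ and the loss of the decoy groups. Algorithm~\ref{alg:main} avoids both by using decoys only in its proof.

Finally, we turn to the other two kinds of history. Part (b) below combines the description-length argument of \cite{Dwork} with the colouring argument of Janson \cite{Janson}, and is included for comparison.

\begin{Theorem}\label{thm:other}
\begin{enumerate}
\item[(a)] For every integer $N\ge1$, there are an all-null library satisfying Assumption~\ref{as:dep} and a design based on earlier p-values under which every second p-value equals $1/N$. The design uses each group at most twice. On this stream, a procedure with $\mathrm{FDR}^0\le\alpha$ at all times rejects nothing with probability at least $1-\alpha$.
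\item[(b)] Let Assumption~\ref{as:dep} hold, and let each group be used in at most $D$ tests. Fix reporting times $1\le n_1<n_2<\cdots$ and let $j(t)=\#\{i:n_i<t\}$. Suppose that $x_t$ and thresholds $a^m_t$ depend only on $t$ and the reports $(R^0(n_i),\dots,R^M(n_i))$, $i\le j(t)$. Suppose that a test pending in layer $m$ is rejected only if $p_{x_t}\le a^m_t$. Then for each $m$ and $\eta\in(0,1)$, with probability at least $1-\eta$, for all $t$,
\[
V^m(t)\le\frac\mu\theta\sum_{s\le t}a^m_s+\frac{MD}\theta\Big[\log\frac{MD}\eta+(M+2)\{j(t)+1\}\log(t+1)\Big].
\]
\end{enumerate}
\end{Theorem}

Thus no p-value, however small, is evidence by itself if the design reads p-values. If reuse is bounded and the design reads only counts at geometrically spaced times, undiscounted tests incur an additive error of order $\log^2t$. The discount belongs to the intermediate case, in which the design knows which tests succeeded.

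\section{Examples}\label{sec:ex}

These examples are calculations; we report no simulations.

\subsection{Reusing a discovered component}

Run undiscounted multi-layer LORD with all $\beta_j>0$, and let $0<q<\beta_1$. The siRNAs have independent uniform effects $U_i$, and every test uses a new capsule. The first test of siRNA $i$ is non-null, with p-value $0$ if $U_i\le q$ and $1$ otherwise. If it is rejected, the design runs $N$ null tests on the same siRNA, each with p-value $U_i$.

Assumption~\ref{as:dep} holds. All $N$ null tests are rejected, because each follows a discovery in every layer in which it is pending. The FDP in the individual and capsule layers therefore tends to $N/(N+1)$.

\subsection{Acceptances also carry information}\label{sec:accept}

Forbidding two discoveries to share a group is not enough. Take $n$ core groups per layer, each with one non-null probe. Independently, a probe has p-value $1$ with probability $q$, and $0$ otherwise. Each $M$-tuple of core groups has one null hypothesis. Its p-value is $q^M$ if all $M$ probes have p-value $1$, and is $1$ otherwise. Assumption~\ref{as:dep} holds.

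Test the probes at level $0$. Match the undiscovered core groups into disjoint tuples, and test these at level $q^M$. No two discoveries share a group, and as $n\to\infty$,
\[
V^0/n\to q,\qquad R^0/n\to M(1-q)+q,\qquad \textstyle\sum_ta_t/n\to q^{M+1}.
\]
Take $q=2M\alpha$ with $\alpha$ small. The budget \eqref{eq:budget} then holds with probability tending to one, yet the limiting FDP is at least $2\alpha$. The offending level is only $(2M\alpha)^M$. Hence a result like Theorem~\ref{thm:cost} needs a ceiling on the levels, and the order $\alpha^M$ of $\bar a$ is correct for fixed $M$, $\varepsilon$, $k$ and $D\ge2$.

\subsection{Sparse independent signals}

Suppose the p-values happen to be independent with a common distribution function $F$. Take $k=1$, and follow an infinite list in which each group occurs at most $D$ times, skipping members of retired groups. Let $a\le\bar a$ and $u=(1-\varepsilon)a$ satisfy
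\[
u/F(u)<(1-\varepsilon)^2\alpha .
\]
This is the population form of the Benjamini--Hochberg condition \cite{BH} at level $(1-\varepsilon)^2\alpha$. Suppose also that there are $\beta_t\le a$ with $\sum_t\beta_t\le(1-\varepsilon)\alpha$ and $\sum_tF((1-\varepsilon)\beta_t)=\infty$.

Use level $a$ whenever $(1-\varepsilon)\alpha R^0(t-1)$ covers the total level of all tests run at level $a$, including the present one. Otherwise use $\beta_t$. Since all layers have the same number of discoveries, \eqref{eq:budget} holds.

By Theorem~\ref{thm:cost}, a test at level $a$ is rejected with conditional probability at least $F(u)$. During a run at level $a$, the unspent reward therefore dominates a random walk with positive drift. So each run lasts forever with probability bounded away from zero. Each spell at the levels $\beta_t$ ends almost surely, because the second series diverges. Thus, almost surely, every tested p-value at most $u$ is rejected from some time on. The long-run fraction of the list that is skipped is at most $MD\,F(a)$, which is small when discoveries are rare.

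\section{Discussion}

Online multi-layer error control does not need conditionally valid tests. It survives arbitrary dependence through shared groups together with any design based on decisions. What must be paid for is the surprise of earlier decisions on the same components. Discoveries elsewhere in the screen cost only a small fee each.

The results have limits. The design must be blind to the p-values, and Theorem~\ref{thm:other}(a) shows that some such restriction is needed. The ceiling in Theorem~\ref{thm:cost} has the right order in $\alpha$, but its constant is conservative: $\gamma^M$ is about $3\times10^{-7}$ for $\alpha=0.1$, $\varepsilon=1/2$, $M=2$ and $k=1$. If a layer has only a few groups, many pairs of tests are neighbours and the discount is heavy. Theorem~\ref{thm:opt} establishes optimality on a constructed family, and particular designs, such as those fixed in advance, may allow a smaller correction. Sharper constants, combined group scores and the exact price under Gaussian crossed effects are not addressed here.

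\section*{Appendix A: Technical Proofs}

We use three standard facts.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale with $L_0=1$ has $\PP(\sup_tL_t\ge y)\le1/y$.
\item \emph{Harris's inequality} \cite{Harris}. For nonnegative, nonincreasing functions of finitely many independent bits, the expectation of the product is at least the product of the expectations.
\item \emph{The maximal inequality for averages.} If $Y_1,Y_2,\dots$ are nonnegative and i.i.d., then $\PP\big(\sup_j(Y_1+\dots+Y_j)/j>y\big)\le\E Y_1/y$.
\end{itemize}
Wherever Assumption~\ref{as:design} applies, we condition on the seed. The choices at time $t$ are then deterministic functions of the earlier decisions. We use the convention $0^0=1$.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
\emph{Step 1: construction.} Let $h=(h_1,\dots,h_t)\in\{0,1\}^t$ be a sequence of decisions. It determines $x_s,a_s,b_s,J_s,f_s,\omega_s$ and the thresholds $u_s=a_s\ell_s$ for all $s\le t$. For a set $\Gamma$ of groups of layers $1,\dots,M$, define
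\[
\pi_\Gamma(h)=\PP\big(\ind\{p_{x_s}\le u_s\}=h_s\text{ for all $s\le t$ with }\G(x_s)\cap\Gamma=\emptyset\big).
\]
Here $x_s$ and $u_s$ are the fixed values computed from $h$. Thus $\pi_\emptyset(h)$ is the probability of observing $h$, and $\pi_\Gamma(h)\ge\pi_\emptyset(h)$. Define also
\[
\psi_s(\Gamma)=f_s^{\,\ind\{\G(x_s)\cap\Gamma\ne\emptyset\}}\,(1-\lambda J_sa_s)^{\ind\{\G(x_s)\subseteq\Gamma\}},\qquad
w_\Gamma(h)=\prod_{s\le t}\psi_s(\Gamma).
\]
Note that $\omega_s\le\psi_s(\Gamma)\le1$.

Let $\E_\Gamma$ denote the average over a random $\Gamma$ that contains each group independently with probability $\gamma$. For a given $h$, only finitely many groups matter. Put
\[
Z(h)=\E_\Gamma\big[w_\Gamma(h)\pi_\Gamma(h)\big],\qquad
L_t=\frac{Z(\delta_1,\dots,\delta_t)}{\pi_\emptyset(\delta_1,\dots,\delta_t)}\prod_{s\le t}(1+\mu J_s\delta_s).
\]
The denominator is almost surely positive, and $L_0=1$.

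\emph{Step 2: a switching inequality.} Fix $h$ with $\pi_\emptyset(h)>0$ after which testing continues. Write $x,a,b,J,\ell$ for the quantities of the next test, $G=\G(x)$, and $h0,h1$ for the two extensions of $h$. Suppose that $x\in\Hz$ and $\Gamma\cap G=\emptyset$.

In the event defining $\pi_\Gamma(h1)$, drop the conditions on the earlier neighbours of $x$. The remaining earlier conditions define $\pi_{\Gamma\cup G}(h)$, and they involve only p-values $p_y$ with $y\not\sim x$. Assumption~\ref{as:dep} therefore gives
\[
\pi_\Gamma(h1)\le a\ell\,\pi_{\Gamma\cup G}(h).
\]
Adding $G$ to $\Gamma$ changes $\psi_s$ only if $x_s\sim x$, and in that case $\psi_s(\Gamma\cup G)\ge\omega_s\ge\omega_s\psi_s(\Gamma)$. Hence
\[
\ell\,w_\Gamma(h)\le w_{\Gamma\cup G}(h).
\]
Together these give $w_\Gamma(h)\pi_\Gamma(h1)\le a\,w_{\Gamma\cup G}(h)\pi_{\Gamma\cup G}(h)$. Given $\Gamma\setminus G$, the events $\Gamma\cap G=\emptyset$ and $G\subseteq\Gamma$ have probabilities $(1-\gamma)^M$ and $\gamma^M$. So
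\begin{equation}\label{eq:switch}
\E_\Gamma\big[\ind\{\Gamma\cap G=\emptyset\}\,w_\Gamma(h)\pi_\Gamma(h1)\big]\le a z^{-M}\,\E_\Gamma\big[\ind\{G\subseteq\Gamma\}\,w_\Gamma(h)\pi_\Gamma(h)\big].
\end{equation}

\emph{Step 3: the supermartingale property.} Now let $x$ be null or non-null. Given $h$, the next decision is $i$ with probability $\pi_\emptyset(hi)/\pi_\emptyset(h)$. Since $Z\ge0$, it suffices to show
\begin{equation}\label{eq:onestep}
Z(h0)+(1+\mu J)Z(h1)\le Z(h).
\end{equation}
If $\Gamma\cap G=\emptyset$, then $w_\Gamma(h0)=w_\Gamma(h1)=w_\Gamma(h)$ and $\pi_\Gamma(h0)+\pi_\Gamma(h1)=\pi_\Gamma(h)$. Such a $\Gamma$ contributes
\[
w_\Gamma(h)\pi_\Gamma(h)+\mu J\,w_\Gamma(h)\pi_\Gamma(h1)
\]
to the left side of \eqref{eq:onestep}. If $\Gamma\cap G\ne\emptyset$, then $\pi_\Gamma(h0)=\pi_\Gamma(h1)=\pi_\Gamma(h)$. Since $(1-b)+(1+\mu J)b/(1+\mu)\le1$, such a $\Gamma$ contributes at most
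\[
w_\Gamma(h)\pi_\Gamma(h)\big(1-\lambda Ja\,\ind\{G\subseteq\Gamma\}\big).
\]
The left side of \eqref{eq:onestep} minus the right side is therefore at most
\[
J\Big\{\mu\,\E_\Gamma\big[\ind\{\Gamma\cap G=\emptyset\}w_\Gamma(h)\pi_\Gamma(h1)\big]-\lambda a\,\E_\Gamma\big[\ind\{G\subseteq\Gamma\}w_\Gamma(h)\pi_\Gamma(h)\big]\Big\}.
\]
This vanishes if $J=0$. If $J=1$, then $x\in\Hz$, and the expression is nonpositive by \eqref{eq:switch} and $\lambda=\mu z^{-M}$.

\emph{Step 4: the lower bound.} Since $\pi_\Gamma\ge\pi_\emptyset$, we have $Z(h)/\pi_\emptyset(h)\ge\E_\Gamma w_\Gamma(h)$. Let $B$ be the event that $\Gamma$ contains none of the $K(t)$ discovered groups. On $B$, every rejected test has $\psi_s(\Gamma)=1$. Hence
\[
w_\Gamma(h)\ge\ind_B\prod_{s:\,h_s=0}\big(1-b_s\ind\{\G(x_s)\cap\Gamma\ne\emptyset\}\big)\big(1-\lambda J_sa_s\ind\{\G(x_s)\subseteq\Gamma\}\big).
\]
Every factor is nonnegative and nonincreasing in $\Gamma$. The indicator has mean $(1-\gamma)^{K(t)}$. The two factors for test $s$ have means at least $1-M\gamma b_s$ and $1-\mu J_sa_s$, because $\lambda\gamma^M\le\mu$. Harris's inequality gives the stated bound. The bound is positive because $M\gamma<1$ and $\mu a_s\le z^M<1$.
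\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Fix $m$ and apply Lemma~\ref{lem:main} with $J_t=I^m_t\ind\{x_t\in\Hz\}$. Let $N(t)=\sum_{s\le t}J_s\delta_s$. The first rejected member of a falsely discovered group is null, so $V^m(t)\le N(t)$.

Let $C(t)=\sum_{s\le t}\phi^m_s(\delta_s)$. Taking logarithms in the lemma and using \eqref{eq:cost} gives $N(t)\le C(t)+\theta^{-1}\log L_t$. The wealth check gives $C(t)\le C(t-1)+W^m(t-1)=\alpha\{1+R^m(t-1)\}$. Thus
\begin{equation}\label{eq:path}
N(t)\le\alpha\{1+R^m(t-1)\}+\theta^{-1}\log L_t .
\end{equation}
For a stopping time $\tau$ and an integer $n$, optional stopping and Jensen's inequality give $\E\log L_{\tau\wedge n}\le0$. Apply \eqref{eq:path} at $\tau\wedge n$ and let $n\to\infty$. Monotone convergence for $N$ gives (a).

Let $N_j=\lim_nN(d_j\wedge n)$ and $N_0=0$. Since $R^m(t-1)\le j-1$ for $t\le d_j$, the same argument gives $\E N_j\le\alpha j$. This proves (b). Part (c) follows from \eqref{eq:path} and Ville's inequality.

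For (d), note that $N$ changes only at discoveries of layer $m$. Hence $\sup_t\FDP^m(t)\le\sup\{N_j/j:d_j<\infty\}$, where an empty supremum is $0$. Let $n=\lfloor1/(\alpha\theta)\rfloor\ge1$. Summation by parts gives
\[
\max_{j\le n}\frac{N_j}j\le\sum_{j=1}^n\frac{N_j-N_{j-1}}j=\sum_{j=1}^{n-1}\frac{N_j}{j(j+1)}+\frac{N_n}n .
\]
The mean of the right side is at most $\alpha\sum_{j\le n}1/j\le\alpha(1+\log n)$.

Let $L^*=\sup_tL_t\ge1$. By Ville's inequality, $\E\log L^*\le1$. For $j>n$ with $d_j<\infty$, \eqref{eq:path} gives
\[
\frac{N_j}{j}\le\alpha+\frac{\log L^*}{\theta(n+1)}\le\alpha(1+\log L^*).
\]
The last expression has mean at most $2\alpha$. Adding the two bounds proves (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Fix $m$ and $t$, and put $Q=1+R^m(t-1)$. Retirement ensures $1+R^0(t-1)\le kQ$. By \eqref{eq:budget} for layer $0$, also $\sum_{s\le t}a_s\le kQ$.

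We use $-\log(1-y)\le y/(1-y)$. Whichever decision is made at time $t$, the total payment of layer $m$ up to time $t$ is at most
\[
\frac1\theta\Big[2M\gamma\{1+R^0(t-1)\}+2M\gamma\sum_{s\le t}a_s+\frac{\varepsilon}{1-\gamma}\sum_{s\le t}I^m_sa_s\Big]
\le\frac Q\theta\Big[4Mk\gamma+\frac{\varepsilon(1-\varepsilon)\alpha}{1-\gamma}\Big].
\]
We have $1/\theta\le(1+\varepsilon/2)/\varepsilon\le3/(2\varepsilon)$ and $\gamma\le\varepsilon/24$. By \eqref{eq:tuning}, the payment is therefore at most
\[
\alpha Q\Big[\frac\varepsilon4+\frac{1-\varepsilon/2}{1-\varepsilon/24}\Big]\le\alpha Q .
\]
Since $\alpha Q$ is the total wealth received before time $t$, the wealth check is passed.

An accepted neighbour has score $(1-\lambda a_s)(1-a_s)$, and a rejected neighbour has score $(1-\lambda a_s)a_s/(1+\varepsilon)$. The bound on $\ell_t$ follows from $\prod_i(1-y_i)\ge1-\sum_iy_i$ for $y_i\in[0,1]$, together with
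\[
\lambda+1\le\frac{(1-\gamma)^M+\gamma^M}{\gamma^M}\le\gamma^{-M}.
\]
Finally, if each group is used at most $D$ times, every test has fewer than $MD$ tested neighbours. Then $A_t\le\varepsilon\gamma^M$, and each rejection affects fewer than $MD$ later tests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(a) Let $X$ be the number of rejected non-hits and $Y\le T$ the number of rejected probe hits. The total number of rejections is $R=S+X+Y$. We read the same experiment in two ways.

First, fix the states and declare the non-hits null. Their p-values equal $1$, so Assumption~\ref{as:dep} holds. Averaging the FDR guarantee over the states gives $\E[X/(R\vee1)]\le\alpha$.

Second, let the states be random group effects, declare all follow-ups null, and declare all probes non-null. The p-value of a follow-up is a function of the states of its own $M$ groups. The p-values of its non-neighbours are functions of the other states. It equals $v=\prod_m\nu(\sigma_m)$ on an event of probability $v$, and equals $1$ otherwise. So Assumption~\ref{as:dep} holds again, and $\E[S/(R\vee1)]\le\alpha$.

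The joint law of the states and decisions is the same in both calculations. When $S>0$, the bounds $S\le T$ and $Y\le T$ give
\[
\frac{S+X}{R}\ge\frac S{S+Y}\ge\frac S{2T}.
\]
Hence $\E[S/(T\vee1)]\le4\alpha$. Under mFDR control, the two readings give $\E(S+X)\le2\alpha\{1+\E(S+X)+\E T\}$, which implies the second claim.

(b) Take $\mu=1/(Mr)$ and $\gamma=\alpha\varepsilon/(9M^2r^2)$. For a probe, take $a_t=0$, so that it is rejected exactly when it is a hit. Let $b_t$ be its conditional probability of being a hit under $\nu$, given the earlier probes of its core group. For a follow-up, take $a_t=z^M/2$ and $b_t=1$, so that $\lambda a_t=\mu/2$.

Suppose first that the wealth check never fails. Then every tested follow-up is a hit. Its earlier neighbours are the probes of its $M$ groups and fewer than $Mr$ follow-ups. The scores of the probes of $g$ multiply to $\nu(U_g)(1+\mu)^{-|U_g|}$. By induction the earlier follow-ups were rejected, each with score $(1-\mu/2)/(1+\mu)$. The threshold is therefore at least
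\[
\frac{z^M}2(1+\mu)^{-2Mr}(1-\mu/2)^{Mr}\prod_m\nu(\sigma_m)\ge\frac{\gamma^M}{4e^2}\prod_m\nu(\sigma_m)\ge c\prod_m\nu(\sigma_m).
\]
So the follow-up is rejected.

It remains to check the wealth. Put $\kappa=3M\gamma/\mu$. We use $\theta\ge\mu\log2$, and $-\log(1-y)\le2y$ for $0\le y\le1/2$. In any layer, a rejection costs at most $\kappa$ and an accepted probe costs at most $\kappa b_t$. Since $a_t\le\gamma$, either outcome of any test costs at most $2\kappa$.

Extend the states, in the order of probing, to an infinite i.i.d.\ sequence. Cut this sequence after each nonempty state, and let $Y_j$ be the sum of the probe forecasts in the $j$th piece. The $Y_j$ are i.i.d. The forecasts in one core group have expected sum $\E|U_g|$. Wald's identity thus gives $\E Y_1=\E|U_g|/\PP(U_g\ne\emptyset)\le r$. By the maximal inequality, with probability at least $1-\varepsilon$ we have $Y_1+\dots+Y_j\le rj/\varepsilon$ for all $j$.

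Work on this event. Consider a moment at which exactly $j$ core groups have had a probe rejected. Each of them produced a new discovery in every layer, so every layer has received at least $\alpha(j+1)$. There have been at most $2rj$ rejections, and all probes so far lie in the first $j+1$ pieces. The payments so far, together with either possible next payment, are at most
\[
\kappa\Big\{2rj+\frac{r(j+1)}\varepsilon+2\Big\}\le\frac{3\kappa r}\varepsilon(j+1)=\alpha(j+1).
\]
So the wealth check never fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Let $\Gamma$ be the set of decoys. Define $\pi_\Gamma$ as in the proof of Lemma~\ref{lem:main}, now with the thresholds of Algorithm~\ref{alg:decoy}. Put
\[
w_\Gamma(h)=\prod_{s:\,\G(x_s)\cap\Gamma\ne\emptyset}b_s^{h_s}(1-b_s)^{1-h_s}.
\]
The probability of observing $h$ is then exactly $Z(h)=\E_\Gamma[w_\Gamma(h)\pi_\Gamma(h)]$.

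Let the next hypothesis $x$ be null, and write $G=\G(x)$. Its threshold is $(a-b)z^M\ell$, where $\ell=\prod_{s:\,x_s\sim x}b_s^{h_s}(1-b_s)^{1-h_s}$. Again $\ell w_\Gamma(h)\le w_{\Gamma\cup G}(h)$. Step~2 of that proof therefore gives \eqref{eq:switch} with $(a-b)z^M$ in place of $a$. Splitting according to whether $G$ contains a decoy, we obtain
\[
Z(h1)\le bZ(h)+(a-b)\,\E_\Gamma\big[\ind\{G\subseteq\Gamma\}w_\Gamma(h)\pi_\Gamma(h)\big]\le aZ(h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
(a) Let layers $2,\dots,M$ consist of singletons, and give the groups of layer $1$ independent uniform effects $U_g$. Group $g$ contains a pilot with p-value $U_g$ and $N$ further hypotheses. The $i$th of these has p-value $1/N$ if $\lceil NU_g\rceil=i$, and $1$ otherwise. Assumption~\ref{as:dep} holds with all hypotheses null.

In each group, the design tests the pilot and then hypothesis $\lceil NU_g\rceil$, whose p-value is $1/N$. Since all hypotheses are null, $\mathrm{FDR}^0(t)$ is the probability of any rejection by time $t$. Let $t\to\infty$.

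(b) Give each possible list $\sigma$ of the first $j\ge0$ reports the weight
\[
v(\sigma)=2^{-j-1}\prod_{i\le j}(n_i+1)^{-(M+1)}.
\]
These weights sum to at most $1$. The list $\sigma$ determines the tests and thresholds up to time $n_{j+1}$. Each of these tests has fewer than $MD$ neighbours among the others. So they can be coloured with $MD$ colours such that neighbours have different colours.

Fix $\sigma$ and a colour. By Assumption~\ref{as:dep}, the running product of
\[
\exp\big(\theta\ind\{p_{x_s}\le a^m_s\}-\mu a^m_s\big)
\]
over the null tests of that colour is a supermartingale in the filtration of those p-values. Apply Ville's inequality and a union bound. With probability at least $1-\eta$, all these products stay below their respective bounds $MD/\{\eta v(\sigma)\}$.

At time $t$, use the realized list, for which $v(\sigma)\ge(t+1)^{-(M+2)\{j(t)+1\}}$. Take logarithms and sum over the colours. The claim follows because $V^m(t)\le\sum_{s\le t}\ind\{x_s\in\Hz,\ p_{x_s}\le a^m_s\}$.
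\end{proof}

\end{document}
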